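\documentclass[reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Optimal Rates with H\"older Gradients]{Optimal Convergence Rates for Stochastic Gradient Schemes with H\"older Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many samples are needed to find a point with $\E\|\nabla F\|\le\eps$ when $F$ is an average of non-convex losses whose gradients are $\gamma$-H\"older and have bounded variance. If each sample is differentiated at one point, the answer is $\Theta(\eps^{-3-1/\gamma})$. It is attained by stochastic gradient descent (SGD) and by stochastic heavy ball (SHB) with any constant momentum, for which existing analyses give $\eps^{-2-2/\gamma}$. The almost sure exponent for $\min_{s\le t}\|\nabla F(w_s)\|^2$ improves accordingly from $\gamma/(1+\gamma)$ to $2\gamma/(1+3\gamma)$. If each sample may be differentiated at two points, the answer is $\Theta(\eps^{-\max(3,\,1+1/\gamma)})$, up to a squared logarithm at $\gamma=1/2$. Thus the rate $\eps^{-3}$ of variance reduction does not need Lipschitz gradients, and for $\gamma<1/2$ noise costs only a constant factor. The lower bounds hold for all randomized schemes, with bounded noise and with every individual loss smooth.
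\end{abstract}

\keywords{stochastic optimization, stochastic gradient descent, stochastic heavy ball, H\"older gradient, variance reduction, oracle complexity}

\maketitle

\section{Introduction}

We consider the search for a stationary point of a non-convex cost $F(w)=\E[\ell(Z,w)]$ on $\R^d$ from i.i.d.\ samples $Z_t$, when $\nabla\ell(z,\cdot)$ is H\"older continuous with exponent $\gamma\in(0,1]$. The basic scheme is Stochastic Heavy Ball (SHB),
\begin{equation}\label{eq:shb}
w_{t+1}=w_t-\alpha_t\nabla\ell(Z_t,w_t)+\beta(w_t-w_{t-1}),\qquad w_1=w_0=0,\quad \beta\in[0,1),
\end{equation}
which is Stochastic Gradient Descent (SGD) when $\beta=0$. We ask how fast \eqref{eq:shb} converges, and whether any other scheme is faster.

Hudiani \cite[theorem 2.7]{hudiani} proved that $\min_{s\le t}\|\nabla F(w_s)\|^2=o(t^{p-1})$ almost surely for step sizes of order $t^{-p}$ with $p\in(\frac1{1+\gamma},1)$. This extends work of Liu and Yuan \cite{liuyuan} on $\gamma=1$. The same restriction on the step size appears in \cite{lei}. It corresponds to about $\eps^{-2-2/\gamma}$ samples for a gradient of norm $\eps$. This is also the bound of Fatkhullin, H\"ubler and Lan \cite{fatkhullin} for noise with $1+\gamma$ moments, and that of Yamada, Sato and Iiduka \cite{yamada}, whose exponent does not improve when the variance is finite. Without noise, gradient descent needs $O(\eps^{-1-1/\gamma})$ steps \cite{yashtini}. Hence $O(\eps^{-3-1/\gamma})$ samples suffice if one changes the scheme by taking batches of size $\eps^{-2}$, or uses the method of \cite{cmo}. For the convex case, which we do not treat, see \cite{hudiani,ou}.

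The standard lower bounds concern $\gamma=1$. Carmon et al.\ \cite{carmon} proved the bound $\eps^{-2}$ for exact gradients. Arjevani et al.\ \cite{arjevani} proved the bound $\eps^{-4}$ under bounded variance, which matches SGD \cite{ghadimi}. They also proved the bound $\eps^{-3}$ under mean-square smoothness, which matches variance reduction \cite{spider}. Lower bounds for SGD itself are in \cite{drori}.

There are two obstacles to using these constructions here. First, the chain of length $N$ in \cite{carmon} has H\"older constant of order $N^{(1-\gamma)/2}$, so after rescaling it gives $\eps^{-2}$ whatever the value of $\gamma$. Second, the noise in \cite{arjevani} consists of rare, large, state-dependent spikes, and the individual samples do not have the smoothness of the objective. When every loss is smooth, a scheme might exploit this to beat \eqref{eq:shb}.

\subsection{Contribution}

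We obtain three results, which are compared with prior work in table \ref{tab:rates}.

First, the unmodified scheme \eqref{eq:shb} needs only $O(\eps^{-3-1/\gamma})$ samples, with a constant independent of $d$ and $\beta$. Its almost sure rate $o(t^{p-1})$ holds for all $p\in(\frac{1+\gamma}{1+3\gamma},1)$ (theorem \ref{t:shb}).

Second, no scheme that takes one gradient from each sample needs fewer samples, even if the noise is additive and bounded (theorem \ref{t:one}). This covers arbitrary momentum schedules, adaptive step sizes, clipping, averaging and batching.

Third, with two gradients from each sample the optimal exponent is $\max(3,1+1/\gamma)$ (theorem \ref{t:two}). It has a phase transition at $\gamma=1/2$. At that value, the earlier bound for \eqref{eq:shb} has exponent $6$, and the two optimal exponents are $5$ and $3$.

The main new tool is a hard objective built on a binary tree. Only a bounded number of its coordinates are in use at each length scale, and this removes both obstacles above. To our knowledge, even the resulting noiseless bound $\Omega(\eps^{-1-1/\gamma})$ for randomized schemes is new for $\gamma<1$.

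\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Scheme & Setting & Number of samples\\
\hline\hline
SGD, SHB \cite{hudiani,lei,yamada} & $\gamma\in(0,1]$ & $\eps^{-2-2/\gamma-o(1)}$ suffice\\
\hline
Any \cite{arjevani} & $\gamma=1$, only $F$ smooth & $\Omega(\eps^{-4})$\\
\hline
Any \cite{arjevani}; SPIDER \cite{spider} & $\gamma=1$, smooth in mean square & $\Theta(\eps^{-3})$\\
\hline\hline
One-point; attained by SGD, SHB & $\gamma\in(0,1]$, each loss smooth & $\Theta(\eps^{-3-1/\gamma})$\\
\hline
Two-point; attained by \eqref{eq:tree} & $\gamma>1/2$, each loss smooth & $\Theta(\eps^{-3})$\\
 & $\gamma<1/2$, each loss smooth & $\Theta(\eps^{-1-1/\gamma})$\\
\hline
\end{tabular}
\medskip
\caption{Samples needed for a gradient of norm $\eps$. The last three lines are proved here.}
\label{tab:rates}
\end{table}

\section{Mathematical Model and Main Results}

\subsection{Notation and Assumptions}

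The norm $\|\cdot\|$ is Euclidean, and $\Fa_t$ is generated by $Z_1,\dots,Z_{t-1}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\gamma$ and may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. A differentiable function $G$ is \textbf{\textit{$(\gamma,L)$-smooth}} if $\|\nabla G(x)-\nabla G(y)\|\le L\|x-y\|^\gamma$ for all $x,y$. In that case
\begin{equation}\label{eq:taylor}
|G(y)-G(x)-\ip{\nabla G(x)}{y-x}|\le L\|y-x\|^{1+\gamma}.
\end{equation}

\begin{assumption}\label{a:loss}
Every loss $\ell(z,\cdot)$ is $(\gamma,L)$-smooth on $\R^d$. The cost $F=\E[\ell(Z,\cdot)]$ satisfies $\nabla F=\E[\nabla\ell(Z,\cdot)]$ and $F(0)-F_*\le\Delta$, where $F_*=\inf F$.
\end{assumption}

\begin{assumption}\label{a:var}
$\E\|\nabla\ell(Z,w)-\nabla F(w)\|^2\le\sigma^2$ for all $w\in\R^d$.
\end{assumption}

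An \textbf{\textit{$m$-point scheme}} works in rounds. In round $t$ it chooses up to $m$ query points, as a measurable function of earlier answers and a random seed. It receives $\nabla\ell(Z_t,\cdot)$ at those points for a fresh sample $Z_t$. After $T$ rounds it outputs a point $\hat w$. This is the oracle model of \cite{arjevani}, with gradients as answers.

Let $T_m(\eps)$ be the least $T$ such that, in every dimension, some $m$-point scheme with $T$ rounds has $\E\|\nabla F(\hat w)\|\le\eps$ on all problems satisfying assumptions \ref{a:loss} and \ref{a:var}. We determine it in the range
\begin{equation}\label{eq:range}
0<\eps\le c_\gamma\min\{\sigma,\ \Delta(L/\sigma)^{1/\gamma}\},
\end{equation}
where $c_\gamma\in(0,1)$ is a sufficiently small constant.

\subsection{One Gradient per Sample}

The usual analysis applies \eqref{eq:taylor} to each step of \eqref{eq:shb} and pays $\alpha_t^{1+\gamma}$ per step. This charges the roughness of $F$ at the scale of one step again and again, although the features of $F$ at that scale are shallow. We instead apply the descent inequality to a version of $F$ that is smoothed at the larger scale $\alpha_t^{1/(1+\gamma)}$. The price per step falls to $\alpha_t^{(1+3\gamma)/(1+\gamma)}$. The smoothing is used only in the proof.

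\begin{theorem}\label{t:shb}
Let assumption \ref{a:loss} hold and let $w_t$ be the iterates \eqref{eq:shb}.
\begin{enumerate}
\item Let assumption \ref{a:var} hold and $0<\eps\le(1-\beta)\sigma$. Put $\mu=\eps/9$, $h=(\mu/L)^{1/\gamma}$ and $\alpha_t=(1-\beta)\mu h/\sigma^2$. Then
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(w_t)\|^2\le\eps^2
\qquad\text{whenever}\qquad
T\ge\frac{\sigma^2}{\mu^2}\Big(\frac{\Delta}{\mu h}+2\Big).
\]
\item Suppose that either assumption \ref{a:var} holds or $\ell\ge0$. If $\alpha_t=\Theta(t^{-p})$ with $p\in(\frac{1+\gamma}{1+3\gamma},1)$, then $\min_{s\le t}\|\nabla F(w_s)\|^2=o(t^{p-1})$ almost surely.
\end{enumerate}
\end{theorem}

\begin{remark}
The losses in \cite{hudiani} are non-negative. So for $\gamma<1$, part (2) improves the non-convex rate of that paper with no further condition on the noise.
\end{remark}

\begin{theorem}\label{t:one}
For every $\gamma\in(0,1]$ and $\eps$ in the range \eqref{eq:range},
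\[
T_1(\eps)\asymp\Delta L^{1/\gamma}\sigma^2\,\eps^{-3-1/\gamma}.
\]
The lower bound holds already for losses $\ell(z,w)=F(w)+\ip zw$ with $\|z\|\le\sigma$.
\end{theorem}

\begin{remark}
For $\gamma=1$, theorem \ref{t:one} says that the second gradient evaluation in variance reduction cannot be dispensed with. With one evaluation per sample, smoothness of the individual losses does not improve on $\eps^{-4}$.
\end{remark}

\subsection{Two Gradients per Sample}

A two-point scheme can estimate differences of gradients. Suppose that it moves in steps of length $h$, where $Lh^\gamma\asymp\eps$. A difference across $n$ steps has size at most $\eps n^\gamma$, so about $n^{2\gamma}$ samples estimate it to accuracy $\eps$. Such a difference is needed only once every $n$ steps, which costs $n^{2\gamma-1}$ samples per step. Long differences therefore dominate the cost when $\gamma>1/2$, and short ones dominate when $\gamma<1/2$.

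\begin{theorem}\label{t:two}
For $\eps$ in the range \eqref{eq:range},
\[
T_2(\eps)\asymp
\begin{cases}
\Delta L^{1/\gamma}\,\eps^{-1-1/\gamma}, & 0<\gamma<\frac12,\\[2pt]
\Delta L^{1/\gamma}\sigma^{2-1/\gamma}\,\eps^{-3}, & \frac12<\gamma\le1.
\end{cases}
\]
For $\gamma=\frac12$ we have $\Delta L^2\eps^{-3}\lesssim T_2(\eps)\lesssim\Delta L^2\eps^{-3}\log^2(\sigma/\eps)$. The lower bounds hold already for problems with $\|\nabla\ell(z,w)-\nabla F(w)\|\le\sigma$ for all $z,w$. For every $\gamma\in(0,1]$, at least $c\Delta L^{1/\gamma}\eps^{-1-1/\gamma}$ rounds are needed even when there is no noise.
\end{theorem}

\begin{remark}
As in \cite{arjevani,carmon}, the hard problems have dimension polynomial in $1/\eps$, and we claim no lower bound in a fixed dimension. We leave open the logarithm at $\gamma=1/2$, and whether more than two queries per sample help when $\gamma>1/2$.
\end{remark}

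\section{Upper Bounds}

\subsection{Stochastic Gradient Descent and Stochastic Heavy Ball}

\begin{lemma}\label{l:smooth}
Let $F$ be $(\gamma,L)$-smooth, $h>0$, $\mu=Lh^\gamma$ and $M=\mu/h$. There is a function $F_h$ with $2M$-Lipschitz gradient such that $|F_h-F|\le\mu h$ and $\|\nabla F_h-\nabla F\|\le4\mu$.
\end{lemma}

\begin{proof}
Let $A_x(y)=F(x)+\ip{\nabla F(x)}{y-x}$. As in \cite{dgn}, \eqref{eq:taylor} gives $|F(y)-A_x(y)|\le\mu h+M\|y-x\|^2$. Define
\[
F^-(y)=\sup_x\{A_x(y)-\mu h-M\|y-x\|^2\},\qquad
F^+(y)=\inf_x\{A_x(y)+\mu h+M\|y-x\|^2\}.
\]
Then $F-\mu h\le F^-\le F\le F^+\le F+\mu h$. Lemma \ref{l:insert} gives $F_h$ between $F^-$ and $F^+$ with $2M$-Lipschitz gradient. For a unit vector $v$, expanding $F$ and $F_h$ from $x$ to $x+hv$ yields
\[
h\ip{\nabla F_h(x)-\nabla F(x)}{v}\le2\mu h+Mh^2+Lh^{1+\gamma}=4\mu h.\qedhere
\]
\end{proof}

Write $g_t=\nabla\ell(Z_t,w_t)$ and $\eta_t=\alpha_t/(1-\beta)$. The standard variable $z_t=w_t+\frac{\beta}{1-\beta}(w_t-w_{t-1})$, used also in \cite{hudiani,liuyuan}, satisfies
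\begin{equation}\label{eq:z}
z_{t+1}=z_t-\eta_tg_t,\qquad z_t-w_t=-\sum_{s<t}\beta^{t-s}\eta_sg_s .
\end{equation}
By lemma \ref{l:smooth}, $\|\nabla F_h(z_t)-\nabla F(w_t)\|\le4\mu+2M\|z_t-w_t\|$. We combine this with the descent inequality for $F_h$ and with $-2\ip ab\le\|a-b\|^2-\|b\|^2$. For every $h>0$ the result is
\begin{equation}\label{eq:step}
\begin{aligned}
\E[F_h(z_{t+1})\mid\Fa_t]\le F_h(z_t)&-\frac{\eta_t}2\|\nabla F(w_t)\|^2+16\eta_t\mu^2\\
&+4\eta_tM^2\|z_t-w_t\|^2+M\eta_t^2\,\E[\|g_t\|^2\mid\Fa_t].
\end{aligned}
\end{equation}

\begin{proof}[Proof of theorem \ref{t:shb}]
All expectations below are finite, by induction on $t$.

\textbf{Part 1.} Here $\eta_t=\eta$ is constant and $\kappa:=M\eta=\mu^2/\sigma^2\le(1-\beta)^2/81$. By \eqref{eq:z} and Young's convolution inequality,
\[
\sum_{t\le T}\|z_t-w_t\|^2\le\frac{\eta^2}{(1-\beta)^2}\sum_{t\le T}\|g_t\|^2 .
\]
So the last two terms of \eqref{eq:step}, summed over $t\le T$, have expectation at most $2\eta\kappa\sum_{t\le T}(\E\|\nabla F(w_t)\|^2+\sigma^2)$. Since $2\kappa\le1/4$, summing \eqref{eq:step} gives
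\[
\frac1{4T}\sum_{t=1}^T\E\|\nabla F(w_t)\|^2\le\frac{\Delta+2\mu h}{\eta T}+18\mu^2\le19\mu^2\le\frac{\eps^2}4 .
\]

\textbf{Part 2.} In this part constants may depend on the problem, on $\beta$ and on the step sizes. Let $G$ be $(\gamma,L)$-smooth and bounded below. A step of length $(\|\nabla G\|/2L)^{1/\gamma}$ against the gradient in \eqref{eq:taylor} shows that $\|\nabla G\|^{1+1/\gamma}\le C(G-\inf G)$. Hence $\|\nabla G\|^2\le C(1+G-\inf G)$. Apply this to $F$, and also to $\ell(z,\cdot)$ if $\ell\ge0$. Under either hypothesis we obtain
\begin{gather}
\E[\|g_t\|^2\mid\Fa_t]\le C(1+F(w_t)-F_*),\label{eq:abc}\\
1+F(w_t)-F_*\le C\big(1+F(z_t)-F_*+\|z_t-w_t\|^2\big).\label{eq:wz}
\end{gather}
Let $Y_t=\max_{s\le t}\E[1+F(w_s)-F_*]$. By \eqref{eq:z}, \eqref{eq:abc} and Minkowski's inequality, $\E\|z_t-w_t\|^2\le Ct^{-2p}Y_{t-1}$.

For $2^j\le t<2^{j+1}$, use \eqref{eq:step} with $h=2^{-jp/(1+\gamma)}$. Both $\mu^2$ and $M\eta_t$ are then of order $t^{-2p\gamma/(1+\gamma)}$. So the last three terms of \eqref{eq:step} have expectation at most $Cb_tY_t$, where $b_t=t^{-p(1+3\gamma)/(1+\gamma)}$ is summable. Changing $h$ at time $2^j$ changes $F_h$ by at most $C2^{-jp}$, which is summable in $j$. Therefore
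\begin{equation}\label{eq:sum}
\E[F(z_t)-F_*]+\frac12\sum_{s<t}\eta_s\E\|\nabla F(w_s)\|^2\le C+C\sum_{s<t}b_sY_s .
\end{equation}
Since $t^{-2p}\le b_{t-1}$ for $t\ge2$, \eqref{eq:wz} and \eqref{eq:sum} give $Y_t\le C+C\sum_{s<t}b_sY_s$. By the discrete Gronwall inequality, $Y_t$ is bounded. Now \eqref{eq:sum} shows that $\sum_s\eta_s\|\nabla F(w_s)\|^2<\infty$ almost surely. The part of this series with $t/2\le s\le t$ tends to zero, and it is at least $ct^{1-p}\min_{s\le t}\|\nabla F(w_s)\|^2$.
\end{proof}

Taking $\beta=0$ and choosing $\hat w$ uniformly among $w_1,\dots,w_T$ proves the upper bound in theorem \ref{t:one}, because $\mu h\le\Delta$ in the range \eqref{eq:range}.

\subsection{A Multilevel Scheme}

Nested and tree-shaped gradient estimators were used for Lipschitz gradients in \cite{snvrg,arora}. We allocate samples among the levels as in multilevel Monte Carlo \cite{giles}. Put $\mu=\eps/4$ and $h=(\mu/L)^{1/\gamma}$. Let $J$ be the least integer with $\mu2^{J\gamma}\ge\sigma$, and set
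\[
A=\sum_{j=0}^J2^{j(\gamma-1/2)},\qquad n_j=\big\lceil A\,2^{j(\gamma+1/2)}\big\rceil .
\]
The \textbf{\textit{level}} of an integer $t\ge0$ is the largest $j\le J$ such that $2^j$ divides $t$. Start at $w_0=0$. At a time $t$ of level $j$, let $\bar\ell_t$ be the average loss over $n_j$ fresh samples, and set
\begin{equation}\label{eq:tree}
m_t=\begin{cases}
\nabla\bar\ell_t(w_t), & j=J,\\
m_{t-2^j}+\nabla\bar\ell_t(w_t)-\nabla\bar\ell_t(w_{t-2^j}), & j<J,
\end{cases}
\qquad w_{t+1}=w_t-h\frac{m_t}{\|m_t\|},
\end{equation}
with $w_{t+1}=w_t$ if $m_t=0$. Let $K$ be the least multiple of $2^J$ with $K\ge\Delta/(\mu h)$. The output $\hat w$ is chosen uniformly among $w_0,\dots,w_{K-1}$.

\begin{proposition}\label{p:tree}
Under assumptions \ref{a:loss} and \ref{a:var} and in the range \eqref{eq:range}, this two-point scheme has $\E\|\nabla F(\hat w)\|\le\eps$ and uses at most $6A^2\Delta/(\mu h)$ samples.
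\end{proposition}

\begin{proof}
If $t$ has level $j<J$, then $t-2^j$ has a higher level. Unrolling \eqref{eq:tree} therefore writes $m_t-\nabla F(w_t)$ as a sum of sampling errors, at most one from each level. Each error is centered given the earlier batches, so the errors are orthogonal in $L^2$.

The error of level $j$ has second moment at most $\mu^24^{j\gamma}/n_j$. For $j<J$ this follows from $\|w_t-w_{t-2^j}\|\le2^jh$ and assumption \ref{a:loss}. For $j=J$ it follows from assumption \ref{a:var}. Thus
\[
\E\|m_t-\nabla F(w_t)\|^2\le\sum_{j\le J}\frac{\mu^24^{j\gamma}}{n_j}\le\mu^2 .
\]
By \eqref{eq:taylor},
\[
F(w_{t+1})\le F(w_t)-h\|\nabla F(w_t)\|+2h\|m_t-\nabla F(w_t)\|+\mu h .
\]
Summing over $t<K$ gives $\E\|\nabla F(\hat w)\|\le\Delta/(hK)+3\mu\le\eps$.

At most $K2^{-j}$ of these times have level $j$, and $n_j\le2A2^{j(\gamma+1/2)}$. So at most $2A^2K$ samples are used. Finally, $2^Jh\le2(\sigma/L)^{1/\gamma}\le2\Delta/\mu$, which gives $K\le3\Delta/(\mu h)$.
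\end{proof}

The factor $A^2$ is of order $1$ for $\gamma<1/2$, of order $\log^2(\sigma/\eps)$ for $\gamma=1/2$, and of order $(\sigma/\eps)^{2-1/\gamma}$ for $\gamma>1/2$. This proves the upper bounds in theorem \ref{t:two}.

\section{Lower Bounds}

From \cite{carmon,arjevani} we take the plan of hiding $N$ random directions that can only be found one after another. The objective and the way in which noise delays each discovery are different.

\subsection{A Chain on a Binary Tree}

Put $\lambda_j=2^{2j/(2+\gamma)}$. The exponent is chosen so that
\begin{equation}\label{eq:scales}
\sum_{j\ge0}2^{-j}\lambda_j<\infty,\qquad\sum_{j\ge0}2^j\lambda_j^{-1-\gamma}<\infty .
\end{equation}
Let $N=2^{k+1}-1$. Identify $1,\dots,N$ with the nodes of a complete binary tree of height $k$, listed recursively in the order left subtree, right subtree, root. A node $i$ of height $j$ has \textbf{\textit{scale}} $s_i=\lambda_j$. The $2^k$ leaves have scale $1$. Moreover $s_i\le N$ and $\sum_is_i\le CN$.

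Fix non-decreasing $C^\infty$ functions $\phi,\psi,\chi$ on $\R$ with the following properties.
\begin{itemize}
\item $\phi=0$ on $(-\infty,0]$, $0<\phi<1$ on $(0,1)$, and $\phi=1$ on $[1,\infty)$.
\item $\psi=0$ on $(-\infty,-2]$, $\psi'\ge1$ on $[-1,1]$, and $\psi=4$ on $[2,\infty)$.
\item $\chi=0$ on $(-\infty,\frac12]$, $\chi'\ge1$ on $[1,3]$, and $\chi=4$ on $[4,\infty)$.
\end{itemize}
Let $S_0=Q_0=\psi$, $R_0=4$ and $R_k=2R_{k-1}+8\lambda_k$. For $k\ge1$ write $y=(y',y'',o)\in\R^N$, where $y'$ and $y''$ belong to the two subtrees and $o$ to the root. Let $b'$ and $b''$ be the last coordinates of $y'$ and $y''$. Define
\begin{equation}\label{eq:S}
\begin{aligned}
S_k(y)&=\big(1-\phi(b'-1)\big)S_{k-1}(y')+\phi(b'-2)\,S_{k-1}(y'')+Q_k(b',b'',o),\\
Q_k(b',b'',o)&=R_{k-1}\,\phi(b'-1)+\lambda_{k-1}\,\chi(b')+\lambda_k\,\phi(2b''-1)\,\psi(o).
\end{aligned}
\end{equation}
When the left subtree has been climbed, its last coordinate replaces it by the constant $R_{k-1}$ and then switches on the right subtree. Progress made at small scales is thus stored in a few coordinates of large scale. The idea is related to Whitney's function that increases along an arc of critical points \cite{whitney}.

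\begin{lemma}\label{l:chain}
The function $S=S_k$ has the following properties.
\begin{enumerate}
\item $0\le S\le R_k\le CN$ and $\partial_iS\ge0$. Also $\partial_iS(y)=0$ if $y_i\ge4$.
\item On the set where $y_j\le\frac12$ for all $j\ge i$, $S$ depends only on $y_1,\dots,y_i$.
\item If $y_i\ge-1$ for all $i$ and $y_N\le1$, then $\partial_iS(y)\ge s_i$ for some $i$.
\item $S=\sum_{j=0}^kH_j$, where $H_j$ depends only on nodes of height at least $j-1$, and
\[
\sum_i\frac{|\partial_iH_j|}{s_i}\le\frac{C2^j}{\lambda_j},\qquad
\sum_i\frac{|\partial_iH_j|}{s_i^2}+\sum_{i,i'}\frac{|\partial_i\partial_{i'}H_j|}{s_is_{i'}}\le\frac{C2^j}{\lambda_j^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Claims 1--3 hold for $k=0$, and we argue by induction.

\textbf{Claim 1.} The bound $0\le S_k\le R_k$ is read off from \eqref{eq:S}, and $R_k\le C2^k$ by \eqref{eq:scales}. Differentiating the two occurrences of $\phi(b'-1)$ gives $\phi'(b'-1)(R_{k-1}-S_{k-1}(y'))\ge0$. Every other contribution to a partial derivative is non-negative. Each function of one coordinate that appears in \eqref{eq:S} is constant on $[4,\infty)$.

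\textbf{Claim 2.} If $i$ is in the left subtree, then $b',b''\le\frac12$ and $S_k(y)=S_{k-1}(y')$. If $i$ is in the right subtree, then $b''\le\frac12$, so $o$ does not enter and $y''$ enters only through $S_{k-1}(y'')$. If $i=N$ there is nothing to prove.

\textbf{Claim 3.} As the contributions are non-negative, it suffices to find one large contribution. If $b'\le1$, then $S_{k-1}(y')$ has weight one and the induction hypothesis applies. If $1\le b'\le3$, use $\lambda_{k-1}\chi'(b')\ge\lambda_{k-1}$. If $b'\ge3$ and $b''\le1$, then $S_{k-1}(y'')$ has weight one and the induction hypothesis applies. If $b''\ge1$, use $\lambda_k\psi'(o)\ge\lambda_k$.

\textbf{Claim 4.} Unroll \eqref{eq:S}. Each node of height $j$ contributes its term $Q_j$ multiplied by one gate for each strict ancestor. The gate is $1-\phi(b'-1)$ or $\phi(b'-2)$. Let $H_j$ be the sum of these products over the nodes of height $j$.

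The two gates of a node are never both non-zero, and all derivatives of a gate vanish wherever the gate does. So at any point at most one product contributes to $H_j$ and its derivatives. This product involves only nodes of height at least $j-1$, and at most two of each height. Each coordinate occurs in at most two of its factors. The gates lie in $[0,1]$, and $Q_j$ and its first two derivatives are bounded by $C2^j$. Hence all first and second partial derivatives of the product are bounded by $C2^j$. The claim follows by summing geometric series over the heights.
\end{proof}

\subsection{The Hard Objective}

A weak estimate of a hidden direction $u$ is enough to make $\ip ux$ large, if one takes a long step along the estimate. To make such steps useless, we subtract from each coordinate a multiple of the distance from $x$ to a box spanned by the hidden directions.

Let $u_1,\dots,u_N\in\R^d$ be orthonormal. Let $\omega(x)=\sqrt{1+\|x\|^2}$ and $\delta=\delta_0N^{-2}$, where $\delta_0>0$ is small and depends only on $\gamma$. The constants $C$ in this subsection do not depend on $\delta_0$. Fix a $C^\infty$ function $\vartheta$ with $\vartheta=0$ on $(-\infty,1]$, $0\le\vartheta'\le2$, and $\vartheta'=2$ on $[2,\infty)$. Define functions of $x\in\R^d$ by
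\begin{gather*}
a_i=\ip{u_i}x-\delta\omega,\qquad q_i=\min\{\max\{a_i,0\},6s_i\},\qquad r=x-\sum_iq_iu_i,\\
D^2=\|x\|^2-\sum_i(2q_ia_i-q_i^2)=\|r\|^2+2\delta\omega\sum_iq_i,\qquad D\ge0,
\end{gather*}
and
\begin{equation}\label{eq:f}
y_i=\frac{a_i}{s_i}-\vartheta\Big(\frac D{s_i}\Big),\qquad f=(1+D^2)^{(1+\gamma)/2}-S(y_1,\dots,y_N).
\end{equation}
For $0\le i\le N$, a superscript $(i)$ means that $u_j$ is replaced by $0$ for all $j>i$. Then $q_j^{(i)}=0$ for $j>i$, both formulas for $D^2$ remain valid, and $f^{(N)}=f$. Let $\Pi_i$ be the orthogonal projection onto $\{u_1,\dots,u_i\}^\perp$.

\begin{proposition}\label{p:hard}
If $\delta_0$ is small enough, the following hold.
\begin{enumerate}
\item $f(0)-\inf f\le CN$. Each $f^{(i)}$ is both $(1,C)$-smooth and $(\gamma,C)$-smooth.
\item If $y_N(x)\le1$, then $\|\nabla f(x)\|\ge\frac14$.
\item If $i\ge1$, $y_i^{(i)}(x)<\frac12$ and $a_j(x)<0$ for all $j>i$, then $f=f^{(i)}$ near $x$.
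\item If $i$ is a leaf, then $\|\nabla f^{(i)}-\nabla f^{(i-1)}\|\le C$ everywhere.
\item If $i$ is a leaf and $y_i^{(i)}(x)\ge\frac12$, then $\ip{u_i}x>\frac15\|\Pi_{i-1}x\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
As a function of $a_i$, the quantity $2q_ia_i-q_i^2$ has derivative $2q_i$. Hence
\[
e:=\tfrac12\nabla(D^2)=r+\delta\Big(\sum_iq_i\Big)\nabla\omega .
\]
We have $\sum_iq_i\le CN$ and $\omega\le\|r\|+CN$. These bounds and the second formula for $D^2$ give
\begin{equation}\label{eq:De}
\|e-r\|\le C\delta N,\qquad\|r\|\le D\le\|r\|+C\sqrt{\delta_0},\qquad\|e\|\le2D .
\end{equation}
For the last one, note that $D^2\ge2\delta\sum_iq_i\ge(\delta\sum_iq_i)^2$. The map $x\mapsto(q_i)_i$ is $(1+\delta\sqrt N)$-Lipschitz into $\R^N$. So $x\mapsto(D,e)$ is $C$-Lipschitz, with values in the convex cone $\mathcal K=\{\|e\|\le2D\}$. The same facts hold with any superscript.

\textbf{Claim 1.} We have $f(0)\le1$ and $f\ge1-R_k$. The gradient of the first term of $f$ is
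\[
P(D,e)=(1+\gamma)(1+D^2)^{(\gamma-1)/2}e .
\]
On $\mathcal K$ the map $P$ has size at most $C(1+D)^\gamma$ and derivative at most $C(1+D)^{\gamma-1}$. It is therefore Lipschitz and $\gamma$-H\"older there, with constant $C$. Next,
\begin{equation}\label{eq:grady}
s_i\nabla y_i=u_i-\delta\nabla\omega-\vartheta'(D/s_i)\,e/D .
\end{equation}
The last term vanishes for $D\le s_i$. On $\mathcal K$ it is bounded by $4$ and is $(C/s_i)$-Lipschitz. So $\|\nabla y_i\|\le C/s_i$, and moving $x$ by a distance $\rho$
\begin{equation}\label{eq:move}
\text{changes $y_i$ by at most $C\rho/s_i$ and $\nabla y_i$ by at most $C\rho/s_i^2$.}
\end{equation}
By lemma \ref{l:chain}(4), the gradient $\sum_i\partial_iH_j(y)\nabla y_i$ of $H_j\circ y$ has norm at most $C2^j/\lambda_j$, and under \eqref{eq:move} it changes by at most $C\rho2^j/\lambda_j^2$. Its change is thus at most
\[
C2^j\lambda_j^{-1}\min\{1,\rho/\lambda_j\}\le C2^j\lambda_j^{-1-\gamma}\min\{\rho,\rho^\gamma\}.
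\]
Summing over $j$ and using \eqref{eq:scales} proves the claim.

\textbf{Claim 2.} Suppose that $D\le2s_i$ and $\partial_iS(y)\ne0$. Then $y_i<4$ and $\vartheta(D/s_i)\le2$, so $a_i<6s_i$ and $q_i\ge a_i$. Hence $\ip{u_i}r\le\delta\omega\le C\delta N$. With \eqref{eq:De}, this shows that
\begin{equation}\label{eq:nopush}
D\le2s_i\ \text{ and }\ \partial_iS(y)\ne0\quad\Longrightarrow\quad\ip{u_i}e\le C\delta N .
\end{equation}
Lemma \ref{l:chain}(4) also gives $\sum_i\partial_iS/s_i\le CN$.

If $D\le\frac12$, the terms with $\vartheta$ vanish near $x$. Moreover $\ip{u_i}x\ge-\|r\|\ge-\frac12$ and $\delta\omega\le\frac12$, so $y_i\ge-1$ for all $i$. Take $i$ from lemma \ref{l:chain}(3). By \eqref{eq:grady} and \eqref{eq:nopush}, $\ip{\nabla f}{u_i}\le-1+C\delta N\le-\frac14$.

If $D\ge\frac12$, then $\|e\|\ge0.9D$ by \eqref{eq:De}. Consider any $i$ with $\partial_iS(y)\ne0$. If $D\ge2s_i$, then \eqref{eq:grady} gives $s_i\ip{\nabla y_i}e\le(1+\delta)\|e\|-1.8\|e\|\le0$. Otherwise \eqref{eq:nopush} gives $s_i\ip{\nabla y_i}e\le C\delta N$. Since $\partial_iS\ge0$, we conclude that
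\[
\ip{\nabla f}e\ge\frac{\|e\|^2}{\sqrt{1+D^2}}-C\delta N^2\ge0.4\|e\|-C\delta_0\ge\tfrac14\|e\| .
\]

\textbf{Claim 3.} Near $x$ we have $q_j=0$ for $j>i$. So $D$ and $y_1,\dots,y_i$ are the same for $f$ and $f^{(i)}$. The remaining $y_j$ are negative for both functions. Now apply lemma \ref{l:chain}(2).

\textbf{Claim 4.} Passing from $f^{(i-1)}$ to $f^{(i)}$ leaves $a_j$ and $q_j$ unchanged for $j\ne i$, and changes $q_i$ by at most $6$. By \eqref{eq:De}, $(D,e)$ changes by at most $C$. So $P(D,e)$ changes by at most $C$, and \eqref{eq:move} holds with $\rho=1$ for every node other than $i$. For $j\ge2$ the function $H_j$ involves no leaf, so the gradient of $H_j\circ y$ changes by at most $C2^j/\lambda_j^2$. These bounds are summable. For $j\le1$ that gradient is itself bounded by $C$.

\textbf{Claim 5.} Write $D=D^{(i)}$. Since $s_i=1$,
\[
\ip{u_i}x\ge\tfrac12+\vartheta(D)\ge\tfrac12+2\max\{D-2,0\}\ge\tfrac14D\ge\tfrac14\|\Pi_ix\| .
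\]
Hence $\ip{u_i}x>0$ and $\|\Pi_{i-1}x\|^2=\ip{u_i}x^2+\|\Pi_ix\|^2\le17\ip{u_i}x^2$.
\end{proof}

\subsection{Time Needed to Find the Hidden Directions}

A \textbf{\textit{Gaussian oracle of strength}} $\nu\ge0$ answers one or two distinct query points with the values of $\nabla f$ at those points plus $\nu G$. Given the past and $u_1,\dots,u_N$, the vector $G$ is centered Gaussian, with an invertible covariance $\Sigma$ that depends only on the query points. We require that
\begin{equation}\label{eq:info}
v^\top\Sigma^{-1}v\le10d
\end{equation}
whenever $v$ lists the values, at the query points, of a vector field whose norm and Lipschitz constant are at most $1$. For one point, $\Sigma=I/d$ qualifies. For two points, see lemma \ref{l:field}.

\begin{proposition}\label{p:hide}
There are constants $c_1,C_1$, depending only on $\gamma$, with the following property. Let $n=\lfloor c_1\nu^2\rfloor$, $T=(n+1)2^k$ and $d\ge C_1N^4\log(2NT)$. Let $(u_1,\dots,u_N)$ be a uniformly random orthonormal frame. For any scheme run against a Gaussian oracle of strength $\nu$, with probability at least $3/4$, every query $x$ in the first $T$ rounds has $\|\nabla f(x)\|\ge\frac14$.
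\end{proposition}

\begin{proof}
We use the bound $\Prob(\ip uv\ge a)\le e^{-ma^2/2}$, for $u$ uniform on the unit sphere of $\R^m$, $\|v\|\le1$ and $a>0$ \cite{ball}. Below $m\ge d-N\ge d/2$.

Put $\tau_0=1$. For $i\ge1$, let $\tau_i$ be the first round that contains a query with $y_i^{(i)}\ge\frac12$. It is determined by the queries and $u_1,\dots,u_i$. Let $\Prob$ be the joint law of the frame, the seed and the first $T$ rounds. Let $\Prob_i$ be this law when the oracle uses $f^{(i)}$ in place of $f$. Under $\Prob_i$, given $u_1,\dots,u_i$, the queries are independent of the remaining directions.

\textbf{Step 1: the directions are found in order.} For $0\le i\le N$, let $B_i$ be the event that some query in a round $t\le\min\{\tau_i,T\}$ has $a_j\ge0$ for some $j>i$. In the rounds before $\tau_i$ and before the first such query, $f$ and $f^{(i)}$ give the same answers, by proposition \ref{p:hard}(3). Since $a_j(x)\ge0$ implies $\ip{u_j}x>\delta\|x\|$,
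\begin{equation}\label{eq:B}
\Prob(B_i)=\Prob_i(B_i)\le2TNe^{-d\delta^2/4}.
\end{equation}
Outside $B_{i-1}$ we have $\tau_i>\min\{\tau_{i-1},T\}$, because $a_i<0$ implies $y_i^{(i)}<0$.

\textbf{Step 2: each leaf takes more than $n$ rounds.} For a leaf $i$, let
\[
E_i=\big\{\tau_i\le\min\{\tau_{i-1}+n,T\}\big\}\setminus(B_{i-1}\cup B_i).
\]
This event is empty if $n=0$, so assume $n\ge1$. Let $\Q$ be the law obtained when the oracle uses $f^{(i)}$ in the rounds $\tau_{i-1}\le t<\tau_{i-1}+n$ and $f^{(i-1)}$ in all other rounds. The event $E_i$ is decided once the queries of round $\tau_i$ are chosen. On $E_i$, this oracle agrees with the true one in all earlier rounds, by proposition \ref{p:hard}(3). Hence $\Prob(E_i)=\Q(E_i)\le\Q(\tau_i\le T)$.

The laws $\Q$ and $\Prob_{i-1}$ differ by a predictable shift of the Gaussian mean in at most $n$ rounds. The shift $v_t$ lists values of $\nabla f^{(i)}-\nabla f^{(i-1)}$. By proposition \ref{p:hard}(1) and (4), this field is bounded by $C$ and is $C$-Lipschitz. So \eqref{eq:info} gives
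\[
V:=\nu^{-2}\sum_{t\le T}v_t^\top\Sigma_t^{-1}v_t\le Cnd/\nu^2\le d/200
\]
if $c_1$ is small. Let $\Lambda=d\Q/d\Prob_{i-1}$. Then $\Lambda^2e^{-V}$ is the likelihood ratio for the shifts $2v_t$, so it has mean one under $\Prob_{i-1}$. Thus $\Lambda^2$ has mean at most $e^{d/200}$. On the other hand, proposition \ref{p:hard}(5) gives $\Prob_{i-1}(\tau_i\le T)\le2Te^{-d/100}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:E}
\Prob(E_i)\le\sqrt{2T}\,e^{-d/400}.
\end{equation}

\textbf{Step 3.} If $C_1$ is large, \eqref{eq:B} and \eqref{eq:E} show that with probability at least $3/4$ none of the events $B_i$, $E_i$ occurs. Suppose that in this case $\tau_N\le T$. By step 1, $\tau_0<\tau_1<\dots<\tau_N$. By step 2, $\tau_i-\tau_{i-1}\ge n+1$ for each of the $2^k$ leaves. This gives $\tau_N>T$, a contradiction. Hence $\tau_N>T$, and proposition \ref{p:hard}(2) completes the proof.
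\end{proof}

\subsection{Proof of the Lower Bounds in Theorems \ref{t:one} and \ref{t:two}}

Consider the losses
\[
\ell(z,w)=9\eps h\,\big[f(w/h)+\nu\,\xi_z(w/h)\big],
\]
where $\xi_Z$ is a centered random function. Then $\nabla F(w)=9\eps\nabla f(w/h)$. We make three choices, with $C_2$ a large constant.
\begin{enumerate}
\item[(a)] \textit{One-point schemes.} Let $\xi_z(x)=\ip zx$, where $Z$ has law $\mathcal N(0,I/d)$ conditioned on $\|Z\|\le2$. Let $\nu=\sigma/(18\eps)$ and $h=(C_2\eps/L)^{1/\gamma}$.
\item[(b)] \textit{No noise.} Let $\nu=0$ and $h=(C_2\eps/L)^{1/\gamma}$.
\item[(c)] \textit{Two-point schemes.} Let $\xi_Z$ and $C_0$ be as in lemma \ref{l:field}. Let $\nu=\sigma/(9C_0\eps)$ and $h=(C_2\sigma/L)^{1/\gamma}$.
\end{enumerate}
In each case $\|\nabla\ell-\nabla F\|\le\sigma$ everywhere. The H\"older constant of $\nabla\ell(z,\cdot)$ is at most $C\eps h^{-\gamma}$ in (a) and (b), and at most $(C\eps+2\sigma)h^{-\gamma}$ in (c). It is at most $L$ once $C_2$ is large.

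By proposition \ref{p:hard}(1), $F(0)-F_*\le C\eps hN$. Take the largest $k$ for which this bound is at most $\Delta$. Such a $k\ge0$ exists by \eqref{eq:range}, and $N\asymp\Delta/(\eps h)$. Assumptions \ref{a:loss} and \ref{a:var} now hold for every frame.

Let $T\asymp N(1+\nu^2)$ and $d$ be as in proposition \ref{p:hide}. After rescaling, each round can be coupled with a round of a Gaussian oracle of strength $\nu$ so that the answers differ with probability at most $Ce^{-cd}$. In (a) this is the tail bound for the norm of a Gaussian vector. In (c) it is lemma \ref{l:field}(2), which applies because the queries of a round are independent of its sample. Enlarging $C_1$ if necessary, the two runs agree for $T$ rounds with probability at least $3/4$.

Take a scheme with fewer than $T$ rounds, and regard its output as one more query. With probability at least $1/2$ we have $\|\nabla F(\hat w)\|\ge9\eps/4$. So $\E\|\nabla F(\hat w)\|>\eps$ on average over the frame, and hence for some fixed frame. At least $T\asymp\Delta(1+\nu^2)/(\eps h)$ rounds are therefore needed. In the three cases this is of order
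\[
\Delta L^{1/\gamma}\sigma^2\eps^{-3-1/\gamma},\qquad\Delta L^{1/\gamma}\eps^{-1-1/\gamma},\qquad\Delta L^{1/\gamma}\sigma^{2-1/\gamma}\eps^{-3}.
\]
Together with the upper bounds of section 3, this proves theorems \ref{t:one} and \ref{t:two}. \qed

\begin{remark}
The function $f$ grows like $\|x\|^{1+\gamma}$, while $\xi_z$ grows at most linearly, uniformly in $z$. After a constant is added, the hard losses are non-negative, $F$ has a minimizer $w_*$, and $\sup_z\ell(z,w_*)<\infty$. So these further hypotheses of \cite{hudiani} do not remove the lower bounds.
\end{remark}

\appendix

\section{Some Facts Used in Proofs}

The first fact is Ilmanen's insertion lemma; see \cite{bernard}. We include the proof by convex envelopes, in the manner of \cite{azagra}, because we need a constant that is independent of $d$.

\begin{lemma}\label{l:insert}
Let $G^-\le G^+$ be real functions on $\R^d$ such that $G^-+M\|\cdot\|^2$ is convex and $G^+-M\|\cdot\|^2$ is concave. Then there is a function $G$ with $G^-\le G\le G^+$ and $2M$-Lipschitz gradient.
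\end{lemma}

\begin{proof}
The function $g=G^++M\|\cdot\|^2$ satisfies $g(x+v)+g(x-v)-2g(x)\le4M\|v\|^2$. Its convex envelope $\check g$ lies between $G^-+M\|\cdot\|^2$ and $g$. Translating any convex combination that represents $x$ by $\pm v$ shows that $\check g$ satisfies the same inequality. The second differences of $\check g$ are also non-negative. Hence $G=\check g-M\|\cdot\|^2$ is continuous and
\[
|G(x+v)+G(x-v)-2G(x)|\le2M\|v\|^2 .
\]
Every mollification of $G$ then has Hessian of norm at most $2M$, and the claim follows in the limit.
\end{proof}

\begin{lemma}\label{l:field}
Let $\zeta$ be the centered Gaussian field on $\R^d$ with covariance $d^{-1}e^{-\|x-x'\|^2/2}$.
\begin{enumerate}
\item For $x\ne x'$, the covariance of $(\nabla\zeta(x),\nabla\zeta(x'))$ satisfies \eqref{eq:info}. The covariance of $\nabla\zeta(x)$ is $I/d$.
\item There are an absolute constant $C_0$ and a centered random function $\xi$ such that $|\xi|$, $\|\nabla\xi\|$ and the Lipschitz constant of $\nabla\xi$ are always at most $C_0$. It can be coupled with a copy of $\zeta$ so that, at each fixed $x$, their gradients differ with probability at most $C_0e^{-d/2}$.
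\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Proof of (1).} Let $b=x-x'$. The cross-covariance of the gradients is $W/d$, where $W=e^{-\|b\|^2/2}(I-bb^\top)$. So the sum and the difference of the two gradients are independent, with covariances $\frac2d(I\pm W)$. The eigenvalues of $W$ lie in $[-2e^{-3/2},e^{-\|b\|^2/2}]$. Hence $I+W\succeq\frac12I$ and $I-W\succeq\frac13\min\{1,\|b\|^2\}I$. For $v=(v_1,v_2)$ as in \eqref{eq:info}, we have $\|v_1+v_2\|^2\le4$ and $\|v_1-v_2\|^2\le4\min\{1,\|b\|^2\}$. Therefore $v^\top\Sigma^{-1}v\le\frac d2(8+12)=10d$.

\textbf{Proof of (2).} Let $A_x$ be the first-order Taylor polynomial of $\zeta$ at $x$. Call $x$ \emph{good} if $|\zeta(x)|\le M$, $\|\nabla\zeta(x)\|\le M$, and $|\zeta(y)-A_x(y)|\le M\|y-x\|^2$ for $\|y-x\|\le1$.

We first show that, for an absolute constant $M$, a fixed point is good with probability at least $1-Ce^{-d/2}$. By stationarity it suffices to treat $x=0$. Comparing covariances, we may write
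\[
\zeta(y)=d^{-1/2}e^{-\|y\|^2/2}\sum_{m\ge0}\frac{\ip{X_m}{y^{\otimes m}}}{\sqrt{m!}},
\]
where the tensors $X_m$ have independent standard normal entries. Let $\|X_m\|$ be the supremum of $|\ip{X_m}{v_1\otimes\dots\otimes v_m}|$ over unit vectors. For unit vectors,
\[
\|v_1\otimes\dots\otimes v_m-v_1'\otimes\dots\otimes v_m'\|^2\le\sum_i\|v_i-v_i'\|^2 .
\]
So the Sudakov--Fernique inequality gives $\E\|X_m\|\le m\sqrt d$ for $m\ge1$. Gaussian concentration then gives $\Prob(\|X_m\|>2(m+1)\sqrt d)\le2e^{-(m+1)^2d/2}$, which also holds for $m=0$; see \cite{vershynin} for both tools. Outside the union of these events the point $0$ is good, because $\sum_m(m+1)/\sqrt{m!}<\infty$.

Let $\bar\zeta$ be $\zeta$ truncated to $[-3M,3M]$. If $x$ is good, then $\bar\zeta=\zeta$ within distance $1$ of $x$, and $|\bar\zeta(y)-A_x(y)|\le5M\|y-x\|^2$ for all $y\in\R^d$. Define
\begin{align*}
G^-(y)&=\max\Big\{-3M,\ \sup_{x\text{ good}}\big(A_x(y)-5M\|y-x\|^2\big)\Big\},\\
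G^+(y)&=\min\Big\{3M,\ \inf_{x\text{ good}}\big(A_x(y)+5M\|y-x\|^2\big)\Big\}.
\end{align*}
Then $G^-\le\bar\zeta\le G^+$. The formula in lemma \ref{l:insert} gives a function $G$ between $G^-$ and $G^+$, which depends measurably on $\zeta$. It has $|G|\le3M$ and $10M$-Lipschitz gradient, and hence $\|\nabla G\|\le11M$. At a good point $x$ we have $|G(y)-A_x(y)|\le5M\|y-x\|^2$, so $\nabla G(x)=\nabla\zeta(x)$. Finally, let $\xi=\pm G$ with an independent fair sign. Then $\xi$ is centered, and $\zeta$ multiplied by the same sign is the required copy of $\zeta$.
\end{proof}

\end{document}
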